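# A Risk Staircase in Quadratic Stackelberg Games with Slowly Learning Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who faces learning agents can wait for them to equilibrate after each action, or can extrapolate from their transient behavior. We determine exactly how much extrapolation can achieve in a high-dimensional quadratic model. The agents run gradient play with known nonincreasing step sizes in an unknown strongly monotone quadratic game. The decision-maker has $d$ controls, observes all agents in Gaussian noise, and has a loss that is linear in the agents' actions plus a quadratic control cost. For horizons polynomial in $d$, and away from explicit thresholds, we compute the limit as $d\to\infty$ of the minimax error in locating the Stackelberg equilibrium. The limit is a staircase whose heights are best polynomial approximation errors of the matrix inverse. For step sizes $t^{-b}$ with $b\le 1/2$, it has a single jump at $d^2$ rounds. For $1/2<b\le1$ it has infinitely many, and for $b=1$ the thresholds are $d^4,d^6,d^8,\dots$. Infinitely many jumps also occur for constant step sizes $d^{-s}$ with $s>1$. The lower bounds cover all adaptive randomized decision-makers, even in potential games.

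## 1 Introduction

Prices, tolls and recommendations act on agents who need time to adapt. Frankel et al. (2024) model this interaction as a stochastic Stackelberg game in which the followers run a learning algorithm. Their naïve decision-maker retrains repeatedly and reaches a performatively stable point. Their strategic decision-maker reaches the Stackelberg equilibrium in $\mathcal O(d^2/\varepsilon^2)$ epochs, each long enough for the agents to settle. They leave open how the cost of strategic behavior trades off against the gap between the two equilibria.

Their tracking analysis makes this question pressing. It leads noisy agents to use small constant steps, or steps that decay like $t^{-b}$ (their Corollary 1 and Proposition 8). Such agents settle slowly. We ask what fraction of the performative gap *any* decision-maker can close in $T$ rounds against them, and answer the question for the quadratic model of Section 2.

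### 1.1 Contributions

- ***Exact Limiting Risk***: To each nonincreasing step-size schedule we attach effective sample sizes $\mathcal N_1\ge\mathcal N_2\ge\cdots$. Suppose that $T$ is polynomial in $d$, and that $d^2$ lies between $\mathcal N_{k+1}$ and $\mathcal N_k$ with polynomial margins. Then the minimax root mean squared error tends to the worst-case performative gap times $\mathcal E_k$, the normalized error of the best approximation of $A^{-1}$ by a polynomial of degree less than $k$ (Theorem 1).
- ***Phase Diagram***: For step sizes of order $d^{-s}t^{-b}$, slow learning leaves the exponent of the sample complexity at $2$ if $s+2b\le1$. Otherwise it produces an infinite staircase, and we give all its thresholds (Corollary 1).
- ***Finite-Sample Bounds***: The lower bound rests on a lemma about recovering one row of a random isometry from exact and noisy forward products. The matching method is nonadaptive and linear in the observations (Section 4).

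### 1.2 Related Work

**Learning against Learning Agents.** Besides Frankel et al. (2024), upper bounds for decision-makers with black-box access to their followers appear in Zrnic et al. (2021), Ray et al. (2022), Maheshwari et al. (2023), and Fischer and Paccagnan (2026). In finite games, Brown et al. (2023) and Ananthakrishnan et al. (2025) prove exponential lower bounds against mean-based learners. Here the decision-maker's objective is a strongly convex quadratic, for which the derivative-free benchmark without dynamics is of order $d^2$ samples (Shamir, 2013). Tsiamis and Pappas (2021) show that long chains of couplings make linear systems hard to identify, and our instances share this feature. We know of no earlier result that identifies the limiting minimax risk against learning followers.

**Matrix-Vector Queries.** Solving linear systems from exact products without the transpose is hard (Dereziński et al., 2026; Halikias et al., 2026). For normal matrices, the complexity is governed by polynomial approximation (Chen et al., 2026). We borrow the ideas of hiding one row (Amsel et al., 2025) and of removing adaptivity by rotational invariance (Sun et al., 2019). These bounds count exact products. Our decision-maker also receives far more than $d$ noisy products, which requires a new argument.

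**Statistical Tools.** The duality between moment matching and polynomial approximation is classical in minimax estimation (Lepski et al., 1999). A staircase with a different mechanism occurs in kernel regression (Ghorbani et al., 2021). Our estimator is a version of the modulating function method of Shinbrot (1957).

## 2 Preliminaries

Fix $\mu\in(0,1)$, $L_{\mathsf{eq}}\in(0,1]$, $\sigma>0$ and $\sigma_{\mathsf a}\ge0$. The constants $C$ and $d_0$ depend only on these four numbers, and $C$ may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the nuclear norm.

### 2.1 The Agents' Game

The decision-maker picks $u$ in the unit ball of $\mathbb R^d$. Agent $i\in[m]$ picks $x_i\in\mathbb R$ and has cost
$$f_i^u(x)=\tfrac12A_{ii}x_i^2+x_i\Big(\sum_{j\ne i}A_{ij}x_j-(Bu+h)_i\Big).$$
The vector of individual gradients is $\omega_u(x)=Ax-Bu-h$. We require $\|B\|\le\mu L_{\mathsf{eq}}$ and $A\in\mathcal C$, where $\mathcal C$ is either of two classes of square matrices of arbitrary size:
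$$\mathcal C_{\mathsf{mon}}=\{A: A+A^\top\succeq2\mu I,\ \|A\|\le1\},\qquad \mathcal C_{\mathsf{pot}}=\{A\in\mathcal C_{\mathsf{mon}}:A=A^\top\}.$$
The first describes strongly monotone games. The second describes potential games, or a single agent with a vector action. All results hold for both classes. The Nash equilibrium $x^*(u)=A^{-1}(Bu+h)$ is $L_{\mathsf{eq}}$-Lipschitz.

### 2.2 The Agents' Algorithm

Starting from $\|x_0-x^*(0)\|\le1$, the agents run stochastic gradient play:
$$x_{t+1}=x_t-\gamma_t(\omega_{u_t}(x_t)+\zeta_t),\qquad \mu/2\ge\gamma_0\ge\gamma_1\ge\cdots>0 .$$
Given the past, $\zeta_t$ has mean zero and $\mathbb E\|\zeta_t\|^2\le\sigma_{\mathsf a}^2$. Since $\|I-\gamma_tA\|^2\le1-2\mu\gamma_t+\gamma_t^2$, we have
$$\|I-\gamma_tA\|\le1-\mu\gamma_t/2. \tag{1}$$

### 2.3 The Decision-Maker's Problem

The loss is $\ell(u,z)=\frac12\|u\|^2-\langle c,z\rangle$ for a unit vector $c$. The Stackelberg action, which minimizes $\ell(u,x^*(u))$, is
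$$u^*=B^\top A^{-\top}c,$$
and the excess loss of any $u$ is $\frac12\|u-u^*\|^2$. The performatively stable action is $0$, so the worst-case performative gap is $L_{\mathsf{eq}}$.

The decision-maker knows $m$, $c$, the class, the four constants and the step sizes. In round $t=0,\dots,T-1$ it deploys $u_t$ and observes $z_{t+1}=x_{t+1}+\xi_{t+1}$, with fresh noise $\xi_{t+1}\sim N(0,\sigma^2I_m)$. It then outputs $\hat u$. The minimax risk is
$$\mathcal R(d,T)=\inf\ \sup\ \mathbb E\|\hat u-u^*\|^2 .$$
The infimum is over adaptive randomized policies. The supremum is over $m,c,A,B,h,x_0$ and the gradient noise. The risk is nonincreasing in $T$ and is at most $L_{\mathsf{eq}}^2$.

For $L_{\mathsf{eq}}<1/2$, these instances meet the monotonicity, smoothness and convexity conditions of Frankel et al. (2024). Their uniform bound on the loss does not hold literally, because our actions and noise are unbounded.

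### 2.4 What Slow Agents Reveal

Around round $t$, a decision-maker that explores $d$ directions can spend about $t/d$ rounds on each. The step sizes in such a window sum to about $w=t\gamma_t/d$. When $w$ is small, the agents' response to an action $u$ is approximately
$$wBu-\tfrac{w^2}{2}ABu+\tfrac{w^3}{6}A^2Bu-\cdots .$$

> Challenge 1: *How many terms of this series can be measured?*

The $k$-th term has amplitude of order $w^k$, which suggests the effective sample size
$$\mathcal N_k:=\max_{1\le t\le T}\ t\,\min\{1,t\gamma_t/d\}^{2k}.$$

> Challenge 2: *How well do $k$ terms determine the equilibrium response $A^{-1}B$?*

The natural candidate is
$$\mathcal E_k:=\mu\inf_{\deg P<k}\ \sup_{A\in\mathcal C}\|A^{-1}-P(A)\|,$$
where $P$ is a real polynomial. For $k=0$ we take $P=0$, so $\mathcal E_0=1$.

## 3 The Staircase

These two quantities determine the limiting risk.

**Theorem 1 (Exact Limiting Risk).** Let $d\to\infty$ with $T\le d^{\mathcal O(1)}$, and allow the schedule to depend on $d$. Fix an integer $k\ge0$ and $\delta>0$.

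a. If $\mathcal N_{k+1}\le d^{2-\delta}$, then $\liminf\mathcal R(d,T)\ge L_{\mathsf{eq}}^2\mathcal E_k^2$.

b. If $\mathcal N_k\ge d^{2+\delta}$ or $k=0$, then $\limsup\mathcal R(d,T)\le L_{\mathsf{eq}}^2\mathcal E_k^2$.

The proof is in Appendix D. Classical approximation theory gives the heights (Appendix A).

**Proposition 1.** For $\mathcal C_{\mathsf{pot}}$ and $k\ge1$,
$$\mathcal E_k=\frac{1-\mu}{2}\,q^{k-1},\qquad q=\frac{1-\sqrt\mu}{1+\sqrt\mu}.$$
For $\mathcal C_{\mathsf{mon}}$, we have $\mathcal E_k^{1/k}\to q$, where $q=2\sin\frac{\pi\varphi}{4\pi-2\varphi}<1$ and $\varphi=\arccos\mu$.

We next specialize to the schedules that arise in equilibrium tracking.

**Corollary 1 (Phase Diagram).** Let $\gamma_t=\bar\gamma d^{-s}(t+t_0)^{-b}$, where $s\ge0$, $b\in[0,1]$ and $\bar\gamma,t_0>0$ are fixed and $\gamma_0\le\mu/2$. Let $T=\lceil d^\alpha\rceil$. Set $\alpha_0=0$ and
$$\alpha_k=\max\Big\{2,\ \frac{2+2k(1+s)}{1+2k(1-b)}\Big\}\quad\text{for }k\ge1 .$$
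Then
$$\lim_{d\to\infty}\mathcal R(d,T)=\begin{cases}L_{\mathsf{eq}}^2\mathcal E_k^2,&\alpha_k<\alpha<\alpha_{k+1},\\ 0,&\alpha>\sup_k\alpha_k.\end{cases}$$

If $s+2b\le1$, then $\alpha_k=2$ for every $k\ge1$. Otherwise the thresholds increase strictly to $(1+s)/(1-b)$.

| Step size | $\alpha_1,\alpha_2,\alpha_3$ | $\sup_k\alpha_k$ |
|---|---|---|
| $t^{-1/2}$, or constant $d^{-1}$ | $2,\ 2,\ 2$ | $2$ |
| constant $d^{-2}$ | $8/3,\ 14/5,\ 20/7$ | $3$ |
| $t^{-3/4}$ | $8/3,\ 3,\ 16/5$ | $4$ |
| $t^{-1}$ | $4,\ 6,\ 8$ | $\infty$ |

**Remark 1 (Naïve versus Strategic).** For $\alpha<\alpha_1$, the performatively stable action is asymptotically minimax, including the constant. Against step sizes $1/t$, even $d^{3.99}$ rounds close no fixed fraction of the worst-case performative gap.

**Remark 2 (Waiting Is Suboptimal).** Agents with constant step $d^{-s}$ are $\rho$-contracting in the sense of Frankel et al. (2024), and settle in order $d^s$ rounds. Running $d^2$ epochs therefore costs order $d^{2+s}$ rounds. In our model, the optimal exponent for a fixed accuracy below $L_{\mathsf{eq}}^2$ is $2$ when $s\le1$. When $s>1$, it is strictly less than $1+s$. Thus polynomially less than one settling time per coordinate suffices.

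## 4 Finite-Sample Bounds

### 4.1 A Lower Bound for Every Decision-Maker

**Theorem 2.** Let $d\ge d_0$, $k\ge0$, $J=1+\lfloor\log_2T\rfloor$ and $M=(k+1)J\log d$. If $M\le d$ and $M^{2k+10}\mathcal N_{k+1}\le d^2$, then
$$\mathcal R(d,T)\ge(1-C/\log d)\,L_{\mathsf{eq}}^2\mathcal E_k^2 .$$
The bound holds on instances with at most $(k+1)(d+1)$ agents, exact gradients, and $x_0=h=0$.

The proof, in Appendix B, takes $d+1$ copies of a game that is extremal for $\mathcal E_k$ and rotates their outputs by an unknown orthogonal matrix. The rotation preserves the class, so no constant is lost. The trajectory then reveals a few exact products with this matrix and many faint ones, whereas $u^*$ is a product with its transpose.

### 4.2 Extrapolating from Transients

**Theorem 3.** Suppose that $\gamma_t\in[\gamma,2\gamma]$ on $4Nd$ consecutive indices in $\{1,\dots,T\}$, for an integer $N\ge1$.

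a. For integers $n\ge k\ge1$ and $0<w\le\min\{1,N\gamma\}$,
$$\sqrt{\mathcal R(d,T)}\le L_{\mathsf{eq}}\mathcal E_k+C^n\Big(k!\sqrt{d\gamma/w^{2k+1}}+\sqrt d\,w^{n+1-k}\Big).$$

b. We have $\mathcal R(d,T)\le Cd\,(N^{-1}+e^{-\mu N\gamma})$.

The method for part (a) switches on one coordinate at a time and takes a weighted sum of the observations around the switch. The weights cancel the motion left over from earlier actions and reproduce the optimal polynomial. Part (b) uses waiting and averaging. Both proofs are in Appendix C.

Since these bounds allow $k$ to grow, they also give the leading constant far down the staircase.

**Corollary 2.** Take $s=0$ and $b=1$ in Corollary 1, and let $T_\star$ be the least $T$ with $\mathcal R(d,T)\le\varepsilon$. If $d\to\infty$, $\varepsilon\to0$ and $\log(1/\varepsilon)=d^{o(1)}$, then, with $q$ as in Proposition 1,
$$\log T_\star=(1+o(1))\,\frac{\log d\cdot\log(1/\varepsilon)}{\log(1/q)} .$$

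## 5 Discussion

In this model, the step sizes determine how many terms of the agents' response can be measured, and the class of games determines what those terms are worth. Among schedules $t^{-b}$ with $b\le1$, the infinite staircase appears exactly when the squared step sizes are summable. The classical Robbins–Monro condition therefore carries a cost for the decision-maker.

The lower bounds extend to any class containing our instances. The upper bounds use the quadratic structure and knowledge of the schedule. We have not determined the risk at the thresholds themselves. We also take the worst case over gradient noise, rather than fixing its distribution.

## Appendix Organization

Appendix A treats polynomial approximation. Appendices B and C prove the lower and upper bounds. Appendix D derives the asymptotic statements.

## A Polynomial Approximation

Both classes are closed under direct sums, and under $A\mapsto O^\top AO$ whenever $O$ has orthonormal columns. Both contain every scalar in $[\mu,1]$, so $\mathcal E_k>0$.

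**Lemma 1.** For every $k\ge0$, there are $H\in\mathcal C$ of size $\nu\le k+1$ and unit vectors $p,\bar p$ such that
$$\bar p^\top H^jp=0\quad(0\le j<k),\qquad \mu\,\bar p^\top H^{-1}p=\mathcal E_k .$$
For $k\ge1$, the infimum defining $\mathcal E_k$ is attained by a polynomial whose coefficients are at most $C^k$ in absolute value.

*Proof.* For $k=0$, take $H=\mu$ and $p=\bar p=1$. For $k\ge1$, let $\mathcal S$ be the set of vectors $(\bar p^\top H^jp)_{j=-1}^{k-1}$ with $H\in\mathcal C$ and $\|p\|,\|\bar p\|\le1$. Direct sums, with the vectors scaled by $\sqrt\lambda$ and $\sqrt{1-\lambda}$, show that $\mathcal S$ is convex.

Compress $H$ to $\operatorname{span}\{H^{-1}p,p,\dots,H^{k-1}p\}$, and project $\bar p$ onto this space. The compression $\tilde H$ satisfies $\tilde H^jp=H^jp$ for $-1\le j<k$. Every point of $\mathcal S$ is therefore realized in size at most $k+1$, and $\mathcal S$ is compact. The minimax theorem gives
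$$\frac{\mathcal E_k}{\mu}=\inf_{P_0,\dots,P_{k-1}}\max_{y\in\mathcal S}\Big(y_{-1}-\sum_{j=0}^{k-1}P_jy_j\Big)=\max\{y_{-1}:y\in\mathcal S,\ y_0=\dots=y_{k-1}=0\}.$$
The maximum is positive, so the maximizing $p$ and $\bar p$ have norm one.

Any polynomial that does at least as well as $P=0$ is bounded by $2/\mu$ on $[\mu,1]$. Expanding it in the Legendre polynomials of this interval bounds its coefficients by $C^k$. Compactness gives attainment. ∎

*Proof of Proposition 1.* For symmetric matrices, $\mathcal E_k/\mu$ is the best uniform error for $1/x$ on $[\mu,1]$. Chebyshev's formula states that, for $a>1$, the best error of degree $n$ for $1/(x+a)$ on $[-1,1]$ is $(a-\sqrt{a^2-1})^n/(a^2-1)$ (Achieser, 1956). Rescale with $a=(1+\mu)/(1-\mu)$ and $n=k-1$.

For $\mathcal C_{\mathsf{mon}}$, let $\Omega=\{z\in\mathbb C:\operatorname{Re}z\ge\mu,\ |z|\le1\}$ and $E_k=\inf_{\deg P<k}\sup_\Omega|1/z-P(z)|$. By symmetry, real coefficients suffice. Each $z\in\Omega$ is an eigenvalue of a normal $2\times2$ matrix in the class, and every matrix in the class has numerical range in $\Omega$. The numerical range is a $(1+\sqrt2)$-spectral set (Crouzeix and Palencia, 2017), so
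$$E_k\le\mathcal E_k/\mu\le(1+\sqrt2)E_k .$$
Let $g$ be the Green function of the exterior of $\Omega$ with pole at infinity. Bernstein's lemma applied to $1-zP(z)$ gives $E_k\ge e^{-kg(0)}$, and the Bernstein–Walsh theorem gives $\limsup E_k^{1/k}\le e^{-g(0)}$ (Ransford, 1995). Finally, $e^{-g(0)}=2\sin\frac{\pi\varphi}{4\pi-2\varphi}$ (Beckermann et al., 2005). This value follows by mapping the exterior to a half-plane with $((z-e^{i\varphi})/(z-e^{-i\varphi}))^{\pi/(2\pi-\varphi)}$. ∎

## B Proofs for the Lower Bound

### B.1 Recovering a Row of a Hidden Isometry

Fix a unit vector $e_0\in\mathbb R^{d+1}$, and set $\eta=1/\log d$ and $\lambda=d/\log^6d$. Let $\theta$ be uniform on the sphere of radius $\sqrt{1-\eta}$ in $\mathbb R^d$. Let $U$ be an independent uniformly random isometry from $\mathbb R^d$ onto $e_0^\perp$. Denote by $\Pi$ the law of
$$\Theta=e_0\theta^\top+U(I-\theta\theta^\top)^{1/2}.$$
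Then $\Theta^\top\Theta=I$ and $\Theta^\top e_0=\theta$, and $\Pi$ is invariant under right multiplication by orthogonal matrices.

An *exact query* $v$ returns $\Theta v$. A *noisy query* $g$ returns $\Theta g$ plus a fresh standard Gaussian vector.

**Lemma 2.** Let $d\ge d_0$ and $\Theta\sim\Pi$. Suppose that an adaptive randomized procedure always makes at most $2d/\log d$ exact queries, together with noisy queries $g_1,\dots,g_T$ satisfying $\|g_t\|^2\le\lambda$ and $\sum_t\|g_t\|^2\le d^2/\log^7d$. Then its output satisfies $\mathbb E\|\hat\theta-\theta\|^2\ge1-C/\log d$.

*Proof.* We use the following standard fact.

(F) Let $X$ be a random matrix with $d$ columns whose law is invariant under right multiplication by orthogonal matrices. Let $V=[v_1,\dots,v_d]$ be orthogonal, with each $v_j$ a function of $Xv_1,\dots,Xv_{j-1}$. Then $XV$ has the law of $X$.

To see this, change the basis one step at a time. Step $j$ rotates the last $d-j+1$ columns by a function of the first $j-1$, which preserves their conditional law.

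**Step 1: Normalizing the procedure.** Let $G$ be the running sum of $gg^\top$ over the noisy queries actually made. Maintain a subspace $F$, initially zero, on which $\Theta$ is known. When the procedure requests $g$, query only its projection onto $F^\perp$, and add the known remainder to the answer. Afterward, if $G|_{F^\perp}$ has eigenvalues above $\lambda$, query the corresponding eigenvectors exactly and add them to $F$.

The space $F$ remains invariant under $G$. Hence $\|G\|\le2\lambda$ throughout, and $\dim F\le\operatorname{tr}G/\lambda\le d/\log d$. From now on, $g_t$ denotes the projected queries.

Append $\hat\theta$ as an exact query. Orthonormalize the exact queries as they arrive, omitting redundant ones, and at the end continue querying until they form a basis $v_1,\dots,v_d$. With $K=\lfloor3d/\log d\rfloor+1$, the output lies in the span of $v_1,\dots,v_K$. Therefore
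$$\|\hat\theta-\theta\|^2\ge1-\eta-\sum_{j\le K}\langle v_j,\theta\rangle^2. \tag{2}$$

**Step 2: A triangular factor.** For $\|a\|^2=1-\eta$, let $r_j=1-\sum_{i\le j}a_i^2\ge\eta$. Define an upper triangular matrix $S=S(a)$ by
$$S_{jj}=\sqrt{r_j/r_{j-1}},\qquad S_{ij}=-\beta_ia_j\quad(i<j),\qquad \beta_i=a_i/\sqrt{r_{i-1}r_i}.$$
Since $\sum_{i<j}\beta_i^2=1/r_{j-1}-1$, multiplication gives $S^\top S=I-aa^\top$.

The diagonal of $S-I$ has nuclear norm at most $\sum_ja_j^2/r_{j-1}\le1/\eta$. Split the strict upper triangle dyadically into $\lceil\log_2d\rceil$ levels of rectangles, as in the usual bound for triangular truncation (Kwapień and Pełczyński, 1970). Each rectangle has rank at most one. Those in one level have disjoint rows and disjoint columns. By Cauchy–Schwarz, each level has nuclear norm at most $\|\beta\|\|a\|\le1/\eta$. Thus
$$\|S-I\|_*\le C\log^2d. \tag{3}$$

**Step 3: A reference experiment.** Under a measure $\mathbb Q$, take the following to be independent: $U$ as above, a vector $a$ with the law of $\theta$, standard Gaussian vectors $Z=(Z_1,\dots,Z_T)$, and the procedure's random seed $\varrho$. Answer the $t$-th noisy query with $Z_t$, and the $j$-th exact query with
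$$W_j=a_je_0+\sum_{i\le j}S_{ij}Uv_i .$$
Let $W=[W_1,\dots,W_d]=e_0a^\top+UVS$, and *define* $\Theta=WV^\top$ and $\theta=\Theta^\top e_0$. Then $\Theta v_j=W_j$ and $\langle v_j,\theta\rangle=a_j$. Moreover, (3) gives
$$\|\Theta-U\|_*=\|e_0(Va)^\top+UV(S-I)V^\top\|_*\le C\log^2d. \tag{4}$$

We claim that, under $\mathbb Q$, the matrix $\Theta$ has law $\Pi$ and is independent of $(Z,\varrho)$. Fix $(Z,\varrho)$. Given $a$, fact (F) shows that $UV$ has the law of $U$. Since $S$ is an orthogonal matrix times $(I-aa^\top)^{1/2}$, it follows that $W\sim\Pi$. The basis is a deterministic function $V(W)$ of the answers.

Now run the same procedure with exact answers from a matrix $\Theta'\sim\Pi$. By (F), its answer matrix $W'$ has law $\Pi$, and $\Theta'=W'V(W')^\top$. So $\Theta=WV(W)^\top$ has the law of $\Theta'$, which proves the claim.

**Step 4: Two changes of measure.** Define
$$\Lambda(X)=\exp\sum_t\Big(\langle Z_t,Xg_t\rangle-\tfrac12\|g_t\|^2\Big),\qquad d\mathbb P=\Lambda(\Theta)\,d\mathbb Q,\qquad d\mathbb P'=\Lambda(U)\,d\mathbb Q .$$
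The exact answers equal $\Theta v_j$, so $g_t$ is a function of $(\Theta,\varrho,Z_{<t})$. Also, $\|\Theta g_t\|=\|g_t\|$. By Step 3 and the Gaussian shift formula, $\mathbb P$ describes the true experiment: $\Theta\sim\Pi$, and the vectors $Z_t-\Theta g_t$ are fresh standard Gaussians.

The query $g_t$ is also a function of $(U,a,\varrho,Z_{<t})$, and $\|Ug_t\|=\|g_t\|$. Hence $\mathbb E_{\mathbb Q}[\Lambda(U)\mid U,a,\varrho]=1$. So $\mathbb P'$ is a probability measure under which $a$ is still uniform on its sphere.

Let $Y=\sum_tZ_tg_t^\top$. By (4),
$$\mathrm{KL}(\mathbb P\|\mathbb P')=\mathbb E_{\mathbb P}\langle Y,\Theta-U\rangle\le C\log^2d\cdot\mathbb E_{\mathbb P}\|Y\| .$$
Write $Y=\Theta G+\Xi$, where $\Xi=\sum_t(Z_t-\Theta g_t)g_t^\top$. Under $\mathbb P$, for fixed unit vectors $x,y$, the quantity $x^\top\Xi y$ is a sum of conditionally Gaussian martingale differences with total conditional variance at most $2\lambda$. It is therefore sub-Gaussian with variance proxy $2\lambda$. A maximum over $1/4$-nets of the two spheres, which contain at most $9^{2d+1}$ pairs, gives $\mathbb E_{\mathbb P}\|\Xi\|\le C\sqrt{\lambda d}$. Hence $\mathbb E_{\mathbb P}\|Y\|\le Cd/\log^3d$, and
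$$\mathrm{KL}(\mathbb P\|\mathbb P')\le Cd/\log d .$$

**Step 5: Conclusion.** Write a standard Gaussian vector in $\mathbb R^d$ as its length times its direction. Jensen's inequality over the squared length gives
$$\mathbb E_{\mathbb P'}\exp\Big(\frac d4\sum_{j\le K}a_j^2\Big)\le\mathbb E\exp(\chi_K^2/4)=2^{K/2}.$$
The Donsker–Varadhan inequality now yields
$$\frac d4\,\mathbb E_{\mathbb P}\sum_{j\le K}a_j^2\le\mathrm{KL}(\mathbb P\|\mathbb P')+\frac K2\log2\le\frac{Cd}{\log d}.$$
Together with (2), this proves the lemma. ∎

### B.2 Proof of Theorem 2

**The instance.** Take $H,p,\bar p,\nu$ from Lemma 1, and let $\Theta\sim\Pi$. Append a column to $\Theta$ to form an orthogonal matrix $\bar\Theta$. Let $\iota:\mathbb R^d\to\mathbb R^{d+1}$ be the coordinate embedding, so that $\bar\Theta\iota=\Theta$. On $\mathbb R^\nu\otimes\mathbb R^{d+1}$, define
$$O=(I-\bar p\bar p^\top)\otimes I+\bar p\bar p^\top\otimes\bar\Theta,$$
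$$A=O(H\otimes I)O^\top,\qquad B=\mu L_{\mathsf{eq}}\,O(p\otimes\iota),\qquad c=\bar p\otimes e_0 .$$
Set $x_0=h=0$ and $\zeta_t=0$. Since $O$ is orthogonal, the instance is admissible. Its Stackelberg action is
$$u^*=\mu L_{\mathsf{eq}}(\bar p^\top H^{-1}p)\,\Theta^\top e_0=L_{\mathsf{eq}}\mathcal E_k\,\theta .$$
It therefore suffices to simulate an arbitrary policy within the budgets of Lemma 2.

**The observations.** Define $X_t\in\mathbb R^{d\times\nu}$ by $X_0=0$ and
$$X_{t+1}=X_t(I-\gamma_tH)^\top+\gamma_t\mu L_{\mathsf{eq}}\,u_tp^\top .$$
This matrix is a known function of past actions, and $O^\top x_t=\sum_{i=1}^\nu e_i\otimes\iota X_te_i$. The component of $x_t$ orthogonal to $\bar p\otimes\mathbb R^{d+1}$ is thus known. The remaining component is $\bar p\otimes\Theta X_t\bar p$. Because the noise is isotropic, we need only simulate $\Theta X_t\bar p+N(0,\sigma^2I)$.

Let $\Phi(t,i)=\prod_{l=i}^{t-1}(I-\gamma_lH)$. For $t_*\le t$,
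$$X_t\bar p=X_{t_*}\Phi(t,t_*)^\top\bar p+y_t,\qquad y_t=\mu L_{\mathsf{eq}}\sum_{i=t_*}^{t-1}\gamma_i\big(\bar p^\top\Phi(t,i+1)p\big)u_i. \tag{5}$$
By (1) and telescoping, $\|y_t\|\le2$. Suppose that $\sum_{i=t_*}^{t-1}\gamma_i\le w$. The coefficient of $H^j$ in $\Phi(t,i+1)$ is then at most $w^j/j!$ in absolute value. By Lemma 1, the powers $j<k$ contribute nothing to $y_t$. For $w\le1$, this gives $\|y_t\|\le w\sum_{j\ge k}w^j/j!\le ew^{k+1}$. In all cases,
$$\|y_t\|\le e\min\{1,w\}^{k+1}. \tag{6}$$

**The simulation.** For $0\le j<J$, divide the times in $[2^j,2^{j+1})\cap[1,T]$ into consecutive windows of length $\lceil2^jM/d\rceil$, the last possibly shorter. Each $j$ gives at most $d/M+1\le2d/M$ windows.

At the first time $t_*$ of each window, query the $\nu$ columns of $X_{t_*}$ exactly. At each time $t$ in the window, make the noisy query $g_t=y_t/\sigma$. By (5), the answers yield an observation with the correct conditional law.

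The number of exact queries is at most $(k+1)J\cdot2d/M=2d/\log d$. Since the schedule is nonincreasing, (6) holds in the $j$-th range with $w=M2^j\gamma_{2^j}/d$. Hence $\|g_t\|\le e/\sigma$, and
$$\sum_t\|g_t\|^2\le\frac{e^2}{\sigma^2}JM^{2k+2}\mathcal N_{k+1}\le\frac{e^2}{\sigma^2}\cdot\frac{d^2}{\log^8d}.$$
For $d\ge d_0$, Lemma 2 applies with $\hat\theta=\hat u/(L_{\mathsf{eq}}\mathcal E_k)$. ∎

## C Proof of Theorem 3

Both policies use deterministic actions and play $0$ unless stated otherwise. Write $y_t=x_t-x^*(0)$. By (1), the noiseless part of $y_t$ has norm at most $3$. The mean square $D_t$ of its noise part satisfies $D_{t+1}\le(1-\mu\gamma_t/2)D_t+\gamma_t^2\sigma_{\mathsf a}^2$, so $D_t\le\sigma_{\mathsf a}^2$. Thus $\mathbb E\|y_t\|^2\le C$. Assign a block of $4N$ consecutive indices to each coordinate $i\in[d]$.

### C.1 Proof of Part (a)

**The weights.** Let $P(x)=\sum_{j<k}P_jx^j$ be the polynomial from Lemma 1. Put $m_j=(-1)^{j-1}j!\,P_{j-1}$ for $1\le j\le k$, and $m_j=0$ for the other $j\in\{0,\dots,n\}$. Let $\phi$ vanish outside $[-w,w]$, and on each half of this interval let it be the polynomial of degree at most $n$ satisfying
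$$\int_0^w\phi(\tau)\tau^jd\tau=m_j,\qquad\int_{-w}^0\phi(\tau)\tau^jd\tau=-m_j\qquad(0\le j\le n). \tag{7}$$
The absolute values of the coefficients of the $l$-th orthonormal Legendre polynomial on $[0,1]$ sum to at most $\sqrt{2l+1}\,6^l$. So a polynomial of degree at most $n$ has $L^2[0,1]$ norm at most $(n+1)6^n$ times the largest absolute value of its first $n+1$ moments. Rescaling gives
$$\|\phi\|_{L^2}\le C^nk!\,w^{-k-1/2},\qquad\|\phi\|_{L^1}\le C^nk!\,w^{-k}. \tag{8}$$

**The estimator.** In block $i$, play $0$ during the first half and $e_i$ during the second. Define a clock by $\tau_{t+1}=\tau_t+\gamma_t$, with $\tau_t=0$ at the first index of the second half. Let $I_t=[\tau_t,\tau_{t+1})$. Since $N\gamma\ge w$, the intervals of the block cover $[-w,w]$. Set
$$\hat u_i=\sum_t\langle c,z_t\rangle\int_{I_t}\phi(\tau)\,d\tau .$$
The offset $x^*(0)$ cancels because $\int\phi=0$.

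**Noise and discretization.** Let $t'$ be the index with $-w\in I_{t'}$, and put $R=1+\|y_{t'}\|$. Let $\tilde y$ solve
$$\tilde y'(\tau)=-A\tilde y(\tau)+Be_i\mathbf 1\{\tau\ge0\},\qquad\tilde y(\tau_{t'})=y_{t'} .$$
Inside each $I_t$ that meets $[-w,w]$, the first two derivatives of $\tilde y$ are bounded by $CR$. Each Euler step therefore has local error at most $CR\gamma_t^2$. By (1), these errors are not amplified. Over these indices $\sum_t\gamma_t^2\le C\gamma$, which also bounds the mean square of the accumulated gradient noise by $C\gamma$. Hence
$$\mathbb E\|y_t-\tilde y(\tau)\|^2\le C\gamma\qquad\text{for }\tau\in I_t\cap[-w,w].$$
The observation noise in $\hat u_i$ has variance $\sigma^2\sum_t(\int_{I_t}\phi)^2\le2\sigma^2\gamma\|\phi\|_{L^2}^2$. By Minkowski's inequality and (8), $\hat u_i$ is within $C^nk!\sqrt{\gamma/w^{2k+1}}$ of $\int\phi\,\langle c,\tilde y\rangle$ in root mean square.

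**Bias.** On $[-w,w]$,
$$\langle c,\tilde y(\tau)\rangle=c^\top e^{-\tau A}\tilde y(0)+\mathbf 1\{\tau\ge0\}\sum_{j\ge1}(-1)^{j-1}\frac{\tau^j}{j!}\,c^\top A^{j-1}Be_i .$$
Truncating both power series after degree $n$ leaves an error of at most $CRw^{n+1}/(n+1)!$. By (7), the first truncated series integrates to zero against $\phi$, and the second integrates to $c^\top P(A)Be_i$. By (8), the truncation error contributes at most $C^nRw^{n+1-k}$.

Sum the mean squared errors over $i$. The claim follows because $\|B^\top P(A)^\top c-u^*\|\le L_{\mathsf{eq}}\mathcal E_k$. ∎

### C.2 Proof of Part (b)

In block $i$, hold $e_i$ for $2N$ rounds and then $-e_i$ for $2N$ rounds. Average $\langle c,z_t\rangle$ over the last $N$ indices of each hold, and let $\hat u_i$ be half the difference. At equilibrium and without noise, this equals $u_i^*$.

By (1), the transient contributes mean square at most $Ce^{-\mu N\gamma}$. Each $\zeta_t$ drawn during a hold enters its average with a coefficient of norm at most
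$$\frac{2\gamma}{N}\sum_{l\ge0}(1-\mu\gamma/2)^l=\frac4{\mu N}.$$
Gradient noise and observation noise therefore each contribute at most $C/N$. Summing over $i$ proves the claim. ∎

## D Proofs of the Asymptotic Statements

*Proof of Theorem 1.* Part (a) follows from Theorem 2, since $M=\mathcal O(\log^2d)$. For part (b) with $k=0$, output $0$.

Let $k\ge1$, and let $t$ attain the maximum in $\mathcal N_k$. Both $t$ and $t(t\gamma_t/d)^{2k}$ are at least $d^{2+\delta}$. In particular, $\gamma_t\ge t^{-2}$. By monotonicity, $\{1,\dots,t\}$ splits into $\mathcal O(\log d)$ intervals on each of which the step size varies by a factor of at most two. On the longest, Theorem 3 applies with $\gamma\ge\gamma_t$ and $N\gtrsim t/(d\log d)$. Consequently,
$$\min\{N,\ N(N\gamma)^{2k}\}\ge d^{1+\delta-o(1)}.$$

Put $\epsilon=\delta/(8k+4)$. If $N\gamma\ge d^\epsilon$, then Theorem 3(b) gives $\mathcal R=o(1)$. Otherwise, take $w=d^{-2\epsilon}N\gamma\le d^{-\epsilon}$ and $n=k+\lceil1/\epsilon\rceil$. Then $\sqrt d\,w^{n+1-k}\le d^{-1/2}$, and
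$$\frac{d\gamma}{w^{2k+1}}=\frac{d^{1+\delta/2}}{N(N\gamma)^{2k}}=o(1).$$
Theorem 3(a) completes the proof. ∎

*Proof of Corollary 1.* The sequence $t\gamma_t$ is increasing, so the maximum in $\mathcal N_k$ is attained at $T$. Hence
$$\frac{\log\mathcal N_k}{\log d}\to\min\big\{\alpha,\ \alpha+2k(\alpha(1-b)-1-s)\big\}.$$
For $k\ge1$, the right side is strictly increasing in $\alpha$ and equals $2$ at $\alpha_k$. Apply Theorem 1. If $\alpha>\sup_k\alpha_k$, part (b) applies for every $k$, and $\mathcal E_k\to0$. ∎

*Proof of Corollary 2.* Let $k_\varepsilon=\log(1/\varepsilon)/(2\log(1/q))$, so that $k_\varepsilon\to\infty$ and $k_\varepsilon=d^{o(1)}$. Fix $\delta\in(0,1)$.

For the lower bound, take $k=\lfloor(1-\delta)k_\varepsilon\rfloor$ and $T=\lfloor d^{2(1-\delta)k}\rfloor$. Then $M=d^{o(1)}$ and $\mathcal N_{k+1}\le T(\bar\gamma/d)^{2k+2}$, so Theorem 2 eventually applies. Proposition 1 gives $\mathcal E_k^2/\varepsilon\to\infty$. Thus $T_\star>T$ eventually.

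For the upper bound, take $k=\lceil(1+\delta)k_\varepsilon\rceil$ and $T=\lceil d^{2(1+\delta)k}\rceil$, so that $\mathcal E_k^2/\varepsilon\to0$. Apply Theorem 3(a) on $[T/2,T]$ with $\gamma=\gamma_T$, $N=\lfloor T/(8d)\rfloor$, $w=N\gamma\asymp1/d$ and $n=2k$. The two error terms are at most $d^{-\delta k+o(k)}$ and $d^{-k+o(k)}$. Both are $o(\sqrt\varepsilon)$, because $\varepsilon=e^{-\mathcal O(k)}$. Thus $T_\star\le T$ eventually. Letting $\delta\to0$ completes the proof. ∎
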